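\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[square,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Fair Traffic Routing with Elastic Demand:\\ A Logarithmic Price of Fairness via Toll Floors and Trip Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tolls that steer traffic onto fair and efficient routes also change how many people travel. We ask how much social welfare must be given up under elastic demand when the travel times of users who make the same trip may differ by a factor of at most $\beta>1$. Users share one value of time, edge travel times are convex and increasing, and unfairness is measured among those who travel.

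We show that the worst-case ratio of the optimal welfare to the best $\beta$-fair welfare, over all networks and demand curves, is $(1+o(1))\ln\frac1{\beta-1}$ as $\beta\to1$. For polynomials of degree at most $m$ with non-negative coefficients, the leading constant is $(m+1)^{-1/m}$. Our method solves a few ordinary traffic assignment problems. It outputs edge tolls and one trip fee per origin-destination pair, under which every equilibrium is $\beta$-fair. With a single pair, tolls suffice. With many pairs they do not: if only edge tolls are allowed and every equilibrium must be $\beta$-fair, the worst-case ratio is exactly $\beta/(\beta-1)$. We also find this ratio for each degree $m$, and show that for BPR travel times of a common degree it is attained by the interpolated tolls of Jalota et al.
\end{abstract}

\section{Introduction}

Marginal-cost tolls make selfish users route efficiently, but they can leave some users with much longer travel times than others who make the same trip~\cite{jahn,roughgarden}. Jalota, Solovey, Tsao, Zoepf and Pavone~\cite{jalota} therefore study the $\beta$-fair system optimum, in which the travel times within each origin-destination (O-D) pair differ by a factor of at most $\beta$. Their interpolated traffic assignment problem (I-TAP) produces $\beta$-fair flows, and it is enforced by charging a fraction of the marginal-cost toll.

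That analysis holds the number of trips fixed. Once tolls are charged, however, some users stay home or change modes. The appropriate objective is then \emph{social welfare}, the value of the trips made minus the time they take, and the conflict with fairness becomes more serious. An untolled road attracts users until the last one gains nothing, so congestion can consume the entire surplus. A toll saves this surplus by replacing delay with a payment. But replacing delay on a fast road makes its users faster than everyone else, which is what fairness forbids.

In this work, we ask what share of the optimal welfare can be kept at unfairness $\beta$, and whether the tolls of I-TAP keep it. The answers depend sharply on whether the authority can charge for trips as well as for roads.

\medskip\noindent\textbf{Contributions.}
We consider homogeneous users on general networks with convex, increasing travel times and arbitrary continuous, non-increasing inverse demand curves. Let $\Lambda=\ln\frac{\beta}{\beta-1}$.

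Our main result is that the worst-case ratio of the optimal welfare to the best $\beta$-fair welfare is $\Lambda+O(\ln\Lambda)$ as $\beta\to1$. The upper bound depends on neither the network nor the steepness of the travel times. For polynomials of degree at most $m$ with non-negative coefficients, the ratio is $(m+1)^{-1/m}\Lambda+O(\ln\Lambda)$. The lower bounds hold on parallel networks and apply even to a planner who dictates all trips and routes. The upper bounds are achieved by edge tolls together with one fee per O-D pair, and they hold at every equilibrium.

The main obstacle is that the unfairness measure of~\cite{jalota} counts every path that can be assembled from the edges that an O-D pair uses. Keeping a group of optimal routes with similar travel times is therefore not enough, since pieces of these routes may combine into a very fast or very slow path. We instead charge marginal costs subject to a \emph{floor} on each edge, which is read off from the delays of an auxiliary equilibrium. The floors make all overly fast paths unaffordable at once. Whatever welfare they destroy can be recovered, up to a logarithmic factor, by tolls proportional to travel time, which are perfectly fair.

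We then determine exactly what edge tolls can do without fees, when all of their equilibria must be $\beta$-fair. The worst-case ratio is $\beta/(\beta-1)=e^{\Lambda}$ in general, and $m(\beta/(m+1))^{1+1/m}/(\beta-1)$ for degree $m>\beta-1$. For BPR functions of common degree $m$, the tolls of I-TAP attain this value. Thus no edge tolls improve on I-TAP in the worst case, whereas trip fees improve on it exponentially as $\beta\to1$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:method} presents our method and the matching lower bound. Section~\ref{sec:tolls} treats pricing without fees, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

Jahn et al.~\cite{jahn} introduced fairness-constrained system optima. The unfairness of optimal flows has been bounded in~\cite{roughgarden,correa} and, for an average-case measure, by Su et al.~\cite{su}. The positive paths used below are due to Basu et al.~\cite{basu}. Tight trade-offs between total travel time and the approximation factor of an equilibrium are given by Christodoulou et al.~\cite{cks}. Bonifaci et al.~\cite{bonifaci} study tolls that may not exceed given caps, and Sharon et al.~\cite{sharon} study scaled marginal-cost tolls. These works, like~\cite{jalota}, assume fixed demand and compare costs. A ratio of welfares is a different quantity, and our results neither follow from nor improve their cost bounds.

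Equilibrium with elastic demand goes back to Beckmann et al.~\cite{beckmann}. Its efficiency has been bounded without tolls by Chau and Sim~\cite{chau}, and under inexact marginal-cost pricing by Yang et al.~\cite{yang}. The latter is the closest precedent for the upper bound in Section~\ref{sec:tolls}, where we also borrow the capped tolls of~\cite{bonifaci}. Neither~\cite{chau} nor~\cite{yang} constrains unfairness. We are not aware of an earlier bound on the welfare cost of travel-time fairness under elastic demand.

Finally, our scan over geometrically spaced prices and our parallel-edge lower bound adapt the familiar single-price and equal-revenue arguments from revenue maximization~\cite{guruswami,balcan}. There, the logarithm typically depends on the size of the instance or the range of valuations. The floors are what allow us to stop the scan at a scale determined by $\beta$ alone.

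\section{Model and Problem Definition}\label{sec:model}

Let $G=(V,E)$ be a directed graph. Each edge has a travel time function $t_e:\mathbb{R}_{\ge0}\to\mathbb{R}_{>0}$ that is differentiable, convex and strictly increasing. We write $\T_\infty$ for the class of all such functions. For an integer $m\ge1$, the subclass $\T_m$ consists of the polynomials of degree at most $m$ with non-negative coefficients. It contains the BPR functions of degree $m$, i.e., $a+by^m$ with $a,b>0$. We will use the constants
\[
\gamma_m=(m+1)^{-1/m},\qquad g_m=\max_{y\ge0}\,y(1-y^m)=\frac{m}{m+1}\gamma_m,\qquad \gamma_\infty=1 .
\]
The maximum is attained at $y=\gamma_m$, and $\gamma_m$ increases to $1$ with $m$.

Each commodity $k\in K$ is an O-D pair with a non-empty set $\mathcal P_k$ of simple paths, a potential demand $D_k>0$, and a continuous, non-increasing inverse demand $w_k:[0,D_k]\to\mathbb{R}_{\ge0}$. The benefit of $d$ trips is $B_k(d)=\int_0^d w_k(y)\dd y$. All users have the same value of time, which we normalize to one. A flow $\f$ assigns non-negative amounts to paths, with total $d_k\le D_k$ for commodity $k$. Its edge flow is $\x$, and $t_P(\x)=\sum_{e\in P}t_e(x_e)$. As in~\cite{jalota}, let
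\[
h^{SO}(\x)=\sum_{e}x_et_e(x_e),\qquad h^{UE}(\x)=\sum_e\int_0^{x_e}t_e(y)\dd y .
\]

\subsection{Fairness and Efficiency Metrics}

The \emph{welfare} of a flow is $W(\f)=B(\f)-h^{SO}(\x)$, where $B(\f)=\sum_kB_k(d_k)$. Payments are transfers and do not enter it. We denote the maximum welfare by $W^*$ and assume that $W^*>0$.

A path in $\mathcal P_k$ is \emph{positive} if commodity $k$ has flow on each of its edges. The \emph{unfairness} $U(\f)$ is the largest ratio $t_Q(\x)/t_P(\x)$ over positive paths $P,Q$ of a common commodity, and is one for the zero flow. A flow is \emph{$\beta$-fair} if $U(\f)\le\beta$. Users who do not travel play no part in this measure.

\emph{Prices} consist of edge tolls $\tau_e\ge0$ and trip fees $\pi_k\ge0$. Let $\nu_k=\min_{P\in\mathcal P_k}\sum_{e\in P}(t_e(x_e)+\tau_e)$. A flow is an \emph{equilibrium} if, for each $k$, every path carrying flow of commodity $k$ attains this minimum and $d_k$ maximizes $B_k(d)-(\nu_k+\pi_k)d$ over $[0,D_k]$. Prices cannot select among their equilibria, so we call them \emph{$\beta$-fair} if all of their equilibria are $\beta$-fair, and we credit them with the welfare of the worst one.

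\begin{definition}[Prices of Fairness]
For $m\in\{1,2,\dots,\infty\}$, let $\rho_m(\beta)$ be the supremum, over instances with travel times in $\T_m$, of $W^*$ divided by the best welfare of a $\beta$-fair flow. Define $\rho^{\rm fee}_m(\beta)$ in the same way using $\beta$-fair prices, and $\rho^{\rm toll}_m(\beta)$ using $\beta$-fair prices with all fees equal to zero.
\end{definition}

Clearly $\rho_m(\beta)\le\rho_m^{\rm fee}(\beta)\le\rho_m^{\rm toll}(\beta)$.

\subsection{Traffic Assignment with Elastic Demand}

All of our prices come from one family of convex programs.

\begin{definition}[E-TAP]
Let $c_e\ge t_e$ be continuous, non-decreasing edge costs, and let $M_k\in(0,\infty]$ be caps. Put $\tilde w_k=\min\{w_k,M_k\}$ and $\tilde B_k(d)=\int_0^d\tilde w_k(y)\dd y$. The elastic traffic assignment problem E-TAP$(c,M)$ is to maximize, over all flows,
\[
F(\f)=\sum_{k}\tilde B_k(d_k)-\sum_e\int_0^{x_e}c_e(y)\dd y .
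\]
\end{definition}

For example, $c_e(y)=t_e(y)+\alpha yt_e'(y)$ and $M=\infty$ give the elastic version of I-TAP$_\alpha$, which maximizes $B-\alpha h^{SO}-(1-\alpha)h^{UE}$. The next lemma collects the standard facts that we need.

\begin{lemma}[Prices to Implement E-TAP]\label{lem:prices}
Let $\hat\f$ solve E-TAP$(c,M)$, and set
\[
\tau_e=c_e(\hat x_e)-t_e(\hat x_e),\qquad \pi_k=w_k(\hat d_k)-\tilde w_k(\hat d_k).
\]
Then $\hat\f$ is an equilibrium. Every equilibrium $\f$ has edge flow $\hat\x$ and solves E-TAP$(c,M)$, and each of its positive paths $P\in\mathcal P_k$ satisfies $\sum_{e\in P}c_e(\hat x_e)=\nu_k\le M_k$. If $M=\infty$, the fees vanish and every equilibrium has welfare
\begin{equation}\label{eq:split}
W(\f)=S+\sum_e\tau_e\hat x_e,\qquad\text{where } S=\sum_k\max_{d}\,\big(B_k(d)-\nu_kd\big)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
A flow maximizes the concave function $F$ exactly when it uses shortest paths for the lengths $c_e(x_e)$ and each $d_k$ maximizes $\tilde B_k(d)-\nu_kd$, where $\nu_k$ is the shortest-path length. The concave functions $\tilde B_k(d)-\nu_kd$ and $B_k(d)-(\nu_k+\pi_k)d$ have the same derivative at $\hat d_k$. Hence $\hat d_k$ maximizes both, and $\hat\f$ is an equilibrium.

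By the same optimality conditions, the equilibria are the maximizers of $\sum_k(B_k(d_k)-\pi_kd_k)-h^{UE}(\x)-\sum_e\tau_ex_e$. Since $h^{UE}$ is strictly convex, they all have edge flow $\hat\x$, and so share the values $\nu_k$. If an equilibrium has $d_k\ne\hat d_k$, then $w_k=\nu_k+\pi_k$ on the closed interval between them. There $\tilde w_k$ is also constant, with value $w_k(\hat d_k)-\pi_k=\nu_k$. Thus $d_k$ maximizes $\tilde B_k(d)-\nu_kd$, and $\f$ maximizes $F$. In particular, $d_k>0$ implies $\nu_k\le\tilde w_k(d_k)\le M_k$.

Each edge used by commodity $k$ lies on a shortest path, so its length is the difference between the distances of its endpoints from the origin. These differences sum to $\nu_k$ along any positive path, as also observed in~\cite{basu,jalota}. Finally, \eqref{eq:split} follows from $\sum_k\nu_kd_k=\sum_e\hat x_ec_e(\hat x_e)$.
\end{proof}

\subsection{Toy Network Example}

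Consider two parallel edges with $t_1(y)=\delta+y$ and $t_2(y)=1-\delta+\delta y$, and let $w\equiv1$ and $D=2$. Under I-TAP$_\alpha$, users enter until both edges cost one, which gives $x_1=\frac{1-\delta}{1+\alpha}$ and $x_2=\frac1{1+\alpha}$. The table lists the outcomes as $\delta\to0$.
\begin{center}
\begin{tabular}{lcccc}\toprule
 & No tolls & I-TAP$_\alpha$ & Optimum & Edge 2 closed, edge 1 priced optimally\\\midrule
Welfare & $0$ & $\alpha/(1+\alpha)^2$ & $1/4$ & $1/4$\\
Unfairness & $1$ & $1+\alpha$ & $2$ & $1$\\\bottomrule
\end{tabular}
\end{center}
However $\alpha$ is tuned, I-TAP keeps only an $O(\beta-1)$ share of the welfare at unfairness $\beta$. Here the remedy is to give up a route that contributes almost nothing. In general, routes of very different speeds contribute comparable amounts and share edges, and it is no longer clear what to give up.

\section{A Method for $\beta$-Fair Welfare Maximization}\label{sec:method}

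In this section, we describe the method (Section~\ref{sec:algo}), bound its unfairness and welfare (Section~\ref{sec:analysis}), and show that its guarantee is asymptotically the best possible (Section~\ref{sec:lower}).

\subsection{Proportional and Floored Traffic Assignment}\label{sec:algo}

\begin{definition}[P-TAP]
For $\theta\in(0,1)$, the proportional assignment P-TAP$_\theta$ is E-TAP with $c_e=t_e/\theta$ and $M=\infty$. We denote a solution by $\f(\theta)$, its edge flow by $\x(\theta)$, and its shortest-path costs by $M_k(\theta)=\min_{P\in\mathcal P_k}t_P(\x(\theta))/\theta$.
\end{definition}

By Lemma~\ref{lem:prices}, all positive paths of a commodity have the same travel time under the tolls of P-TAP$_\theta$. These tolls are therefore $1$-fair.

\begin{definition}[F-TAP]
For $\theta\in(0,1)$ and $\lambda>1$, define the floors
\[
\ell_e=t_e(0)+\lambda\big(t_e(x_e(\theta))-t_e(0)\big).
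\]
The floored assignment F-TAP$_{\theta,\lambda}$ is E-TAP with $c_e(y)=\max\{t_e(y)+yt_e'(y),\,\ell_e\}$ and $M_k=M_k(\theta)$.
\end{definition}

The idea is that every path of commodity $k$ takes time at least $\theta M_k$ under $\x(\theta)$. A path with a short free-flow time must then contain a large delay. The floors charge for this delay $\lambda$ times over, which lifts the cost of the path above $M_k$. The fees ensure that nobody takes a path that costs more than $M_k$.

\paragraph{Algorithm.}
Given $\beta>1$, fix $\lambda>1$ and a step size $s>0$. With $\Lambda=\ln\frac\beta{\beta-1}$, let
\begin{equation}\label{eq:grid}
N=\left\lceil\frac{\Lambda+\ln\frac{\lambda}{\lambda-1}}{\ln(1+s)}\right\rceil,\qquad \theta_j=1-(1+s)^{-j}\quad(j=0,\dots,N).
\end{equation}
Solve P-TAP$_{\theta_j}$ for $j=1,\dots,N$, and give each solution its welfare as a score. Then solve F-TAP$_{\theta_N,\lambda}$, and give it its optimal objective value as a score. Return the prices of Lemma~\ref{lem:prices} for the program with the highest score.

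\subsection{Solution Fairness and Efficiency}\label{sec:analysis}

\begin{theorem}[Fairness and Welfare Guarantee]\label{thm:upper}
Let $m\in\{1,2,\dots,\infty\}$ and $\beta>1$. On every instance with travel times in $\T_m$, the algorithm returns $\beta$-fair prices, and each of their equilibria has welfare at least
\[
\frac{W^*}{2+\gamma_m\lambda^2sN}.
\]
\end{theorem}

For instance, $\lambda=2$ and $s=1$ give a ratio of at most $2+4\lceil\log_2\frac{2\beta}{\beta-1}\rceil$ on every instance. We prove the theorem through three lemmas. The first shows that the floors guarantee fairness.

\begin{lemma}[Fairness of F-TAP]\label{lem:fair}
If $1-\theta\le(1-1/\lambda)(1-1/\beta)$, then the prices of F-TAP$_{\theta,\lambda}$ are $\beta$-fair.
\end{lemma}

\begin{proof}
Let $P\in\mathcal P_k$ be a positive path of an equilibrium with edge flow $\hat\x$, and let $t_P(\mathbf 0)$ be its free-flow time. By Lemma~\ref{lem:prices} and the definition of $M_k$,
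\[
\nu_k=\sum_{e\in P}c_e(\hat x_e)\ \ge\ \sum_{e\in P}\ell_e=\lambda\, t_P(\x(\theta))-(\lambda-1)t_P(\mathbf 0)\ \ge\ \lambda\theta M_k-(\lambda-1)t_P(\mathbf 0).
\]
Since $M_k\ge\nu_k$, we get $(\lambda-1)t_P(\mathbf 0)\ge(\lambda\theta-1)\nu_k$. The hypothesis is equivalent to $\lambda\theta-1\ge(\lambda-1)/\beta$. As $c_e\ge t_e$, it follows that
\[
\nu_k/\beta\le t_P(\mathbf 0)\le t_P(\hat\x)\le\nu_k .
\]
This holds for every positive path of commodity $k$, which proves the claim.
\end{proof}

Next, we bound the welfare lost to the floors and caps by two quantities of the auxiliary equilibrium. They are its consumer surplus and the gap between its system and user objectives:
\[
S(\theta)=\sum_k\max_d\big(B_k(d)-M_k(\theta)d\big),\qquad R(\theta)=h^{SO}(\x(\theta))-h^{UE}(\x(\theta)).
\]
We also write $\Gamma_e(p)=\max_{y\ge0}y\,(p-t_e(y))$.

\begin{lemma}[Welfare of F-TAP]\label{lem:loss}
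If the travel times lie in $\T_m$ and $F$ is the objective of F-TAP$_{\theta,\lambda}$, then every flow $\f$ satisfies
\[
0\le W(\f)-F(\f)\le S(\theta)+\gamma_m\lambda^2R(\theta).
\]
\end{lemma}

\begin{proof}
The marginal cost $t_e(y)+yt_e'(y)$ is the derivative of $yt_e(y)$, so
\[
W(\f)-F(\f)=\sum_k\int_0^{d_k}\big(w_k(y)-M_k\big)^+\dd y+\sum_e\int_0^{x_e}\big(\ell_e-t_e(y)-yt_e'(y)\big)^+\dd y\ \ge 0 .
\]
In each integral, the expression in parentheses is non-increasing in $y$. Its positive part is therefore supported on an initial interval. Hence the first sum is at most $S(\theta)$, and the second is at most $\sum_e\Gamma_e(\ell_e)$.

Fix an edge, drop its index, and let $\bar x=x_e(\theta)$. Its contribution to $R(\theta)$ is $R_e=\int_0^{\bar x}(t(\bar x)-t(y))\dd y$. It remains to show that $\Gamma(\ell)\le\gamma_m\lambda^2R_e$. Convexity gives $t(\lambda z)-t(0)\ge\lambda(t(z)-t(0))$ for $z\ge0$. Substituting $y=\lambda z$, we obtain
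\[
y\,(\ell-t(y))\le\lambda^2\,z\,\big(t(\bar x)-t(z)\big).
\]
The right side is negative if $z>\bar x$. If $z\le\bar x$, then monotonicity gives
\[
z\,(t(\bar x)-t(z))\le\int_0^z(t(\bar x)-t(y))\dd y\le R_e,
\]
which settles the case $m=\infty$. For finite $m$, each monomial of degree $i$ with $1\le i\le m$ satisfies
\[
z(\bar x^i-z^i)\le g_i\bar x^{i+1}=\gamma_i\int_0^{\bar x}(\bar x^i-y^i)\dd y .
\]
Since $\gamma_i\le\gamma_m$, summing with the coefficients of $t$ yields $z(t(\bar x)-t(z))\le\gamma_mR_e$.
\end{proof}

The last lemma shows that both quantities can be recovered by proportional tolls.

\begin{lemma}[Welfare of P-TAP]\label{lem:scan}
We have $S(\theta_N)\le W(\f(\theta_N))$ and $R(\theta_N)\le s\sum_{j=1}^NW(\f(\theta_j))$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$, and abbreviate $B=B(\f(\theta))$ and $S=S(\theta)$. In $\f(\theta)$, each trip of commodity $k$ takes time $\theta M_k(\theta)$, and $d_k$ attains the maximum in the definition of $S$. Hence $0\le S\le B$ and $h^{SO}(\x(\theta))=\theta(B-S)$. This gives
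\begin{equation}\label{eq:prop}
W(\f(\theta))=(1-\theta)B+\theta S\ \ge\ \max\{S,\ (1-\theta)B\},
\end{equation}
which proves the first claim.

Now let $\Psi(\theta)=\max_\f\,(\theta B(\f)-h^{UE}(\x))$. We have $\Psi(0)=0$, and for $\theta>0$ the maximum is attained by $\f(\theta)$. Therefore $\Psi(\theta)=\theta S(\theta)+R(\theta)\ge R(\theta)$. Using $\f(\theta_j)$ as a candidate in the problem that defines $\Psi(\theta_{j-1})$, we find
\[
\Psi(\theta_j)-\Psi(\theta_{j-1})\le(\theta_j-\theta_{j-1})B(\f(\theta_j))=s(1-\theta_j)B(\f(\theta_j))\le s\,W(\f(\theta_j)),
\]
where the last step uses~\eqref{eq:prop}. Summing over $j$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:grid}, $\theta_N$ satisfies the hypothesis of Lemma~\ref{lem:fair}, so all $N+1$ candidate prices are $\beta$-fair. Every equilibrium of a candidate has welfare at least its score. For P-TAP this follows from~\eqref{eq:split}. For F-TAP it holds because every equilibrium maximizes $F$, and $W\ge F$.

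Applying Lemma~\ref{lem:loss} to a welfare-maximizing flow, and then Lemma~\ref{lem:scan}, we obtain
\[
W^*\le\max_\f F(\f)+W(\f(\theta_N))+\gamma_m\lambda^2s\sum_{j=1}^NW(\f(\theta_j)).
\]
The right side is at most $2+\gamma_m\lambda^2sN$ times the highest score.
\end{proof}

\begin{remark}[The Role of Fees]\label{rem:fees}
With a single O-D pair, the fee can be added to the toll of each edge leaving the origin, so Theorem~\ref{thm:upper} holds with edge tolls alone. With several pairs, a fee is charged only where the marginal user would pay more than $M_k$. It may price such a pair out of the network entirely, and the term $S(\theta)$ accounts for this loss.
\end{remark}

\subsection{Asymptotic Optimality of the Method}\label{sec:lower}

We now show that no method can improve the leading term of Theorem~\ref{thm:upper}. The instance has routes at about $\Lambda^2$ different speeds, all contributing equally to the optimal welfare.

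\begin{theorem}[Lower Bound for All Fair Flows]\label{thm:lower}
Let $m$ be finite and $\Lambda=\ln\frac\beta{\beta-1}\ge1$. There is a parallel network with one O-D pair and BPR travel times of degree $m$ on which $W^*$ is at least $\gamma_m(\Lambda-\ln\Lambda-6)$ times the best welfare of a $\beta$-fair flow.
\end{theorem}

\begin{proof}
Let $n=\lfloor\Lambda(\Lambda-\ln\Lambda)\rfloor\ge1$. For $i=1,\dots,n$, let $r_i=e^{-i/\Lambda}$ and
\[
t_i(y)=1-r_i+r_i(r_iy)^m .
\]
Take $w\equiv1$ and $D=\sum_i1/r_i$. Routing $\gamma_m/r_i$ on each edge gives $W^*\ge ng_m$.

Consider a $\beta$-fair flow. Let $z_i=1-t_i(x_i)$ be the gain per trip on edge $i$, and let $I$ be the set of used edges with $z_i>0$. We may assume that $I$ is non-empty, since otherwise the welfare is at most zero. For $i\in I$, the welfare generated on edge $i$ is
\[
x_iz_i=H(z_i/r_i),\qquad\text{where } H(u)=u(1-u)^{1/m}\text{ for }u\in[0,1].
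\]
Extend $H$ by zero for $u>1$, and let $z=\min_{i\in I}z_i$. Travel times on $I$ are below one and within a factor $\beta$ of each other, so $z\le z_i\le z+e^{-\Lambda}$ for $i\in I$. Moreover, $H(u')\le H(u)+u'-u$ whenever $0\le u\le u'\le1$. Hence
\[
W(\f)\le\sum_{i=1}^nH\big(ze^{i/\Lambda}\big)+e^{-\Lambda}\sum_{i=1}^ne^{i/\Lambda}.
\]
The function $v\mapsto H(ze^{v/\Lambda})$ is non-negative, unimodal and at most one. The first sum is thus at most one plus the integral of this function, that is, at most
\[
1+\Lambda\int_0^1(1-u)^{1/m}\dd u=1+\frac{m}{m+1}\Lambda .
\]
Since $1-e^{-1/\Lambda}\ge1/(2\Lambda)$, the second term is at most $2\Lambda e^{-\Lambda+n/\Lambda}\le2$. Altogether, $W(\f)\le\frac m{m+1}\Lambda+3\le\frac m{m+1}(\Lambda+6)$. The ratio is therefore at least $\gamma_mn/(\Lambda+6)\ge\gamma_m(\Lambda-\ln\Lambda-6)$.
\end{proof}

\begin{corollary}[The Price of Fairness]\label{cor:main}
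For $m\in\{1,2,\dots,\infty\}$ and $\Lambda=\ln\frac{\beta}{\beta-1}\ge1$,
\[
\gamma_m\big(\Lambda-\ln\Lambda-6\big)\ \le\ \rho_m(\beta)\ \le\ \rho^{\rm fee}_m(\beta)\ \le\ \gamma_m\big(\Lambda+\ln(1+\Lambda)+14\big)+2 .
\]
The upper bound is achieved by solving $O(\Lambda^2)$ traffic assignment problems.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, with $m\to\infty$ for the class $\T_\infty$. For the upper bound, take $s=1/\Lambda\le1$ and $\lambda=1+s$ in Theorem~\ref{thm:upper}. Since $s/\ln(1+s)\le1+s/2$,
\[
sN\le s+(1+s/2)\big(\Lambda+\ln(1+\Lambda)\big)\le\Lambda+\ln(1+\Lambda)+2 .
\]
Multiplying by $\lambda^2\le1+3/\Lambda$ adds at most $12$ to the right side.
\end{proof}

On a parallel network, the positive paths are exactly the used paths. Corollary~\ref{cor:main} therefore also holds for the weaker envy-free measure~\cite{basu,jalota}, which compares used paths only.

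\section{Pricing Without Trip Fees}\label{sec:tolls}

In this section, we return to the instrument of~\cite{jalota}, namely edge tolls alone, and determine its worst-case performance exactly. For $\beta\ge m+1$, marginal-cost tolls are $\beta$-fair on $\T_m$ and lose nothing, so we assume that $1<\beta<m+1$. Define
\[
\sigma_m(\beta)=\frac{g_m\,\beta^{1+1/m}}{\beta-1},\qquad \sigma_\infty(\beta)=\lim_{m\to\infty}\sigma_m(\beta)=\frac{\beta}{\beta-1}.
\]
Note that $\sigma_m(\beta)\ge1$, because $y(1-y^m)\le g_m$ at $y=\beta^{-1/m}$.

\begin{theorem}[Exact Guarantee of Edge Tolls]\label{thm:tolls}
For $m\in\{1,2,\dots,\infty\}$ and $1<\beta<m+1$, we have $\rho^{\rm toll}_m(\beta)=\sigma_m(\beta)$. For finite $m$, the worst case is the same if all travel times are BPR functions of degree $m$, and on such instances the tolls of I-TAP$_\alpha$ with $\alpha=(\beta-1)/m$ guarantee this ratio.
\end{theorem}

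The theorem follows from the next two lemmas. For $m=\infty$, the lower bound is obtained by letting $m\to\infty$ in Lemma~\ref{lem:tolllower}.

\subsection{Welfare of Interpolated and Capped Tolls}

\begin{lemma}[Upper Bound for Edge Tolls]\label{lem:tollupper}
If the travel times lie in $\T_m$, the tolls of E-TAP with $c_e(y)=\min\{t_e(y)+yt_e'(y),\,\beta t_e(y)\}$ and $M=\infty$ are $\beta$-fair and have welfare at least $W^*/\sigma_m(\beta)$. If all travel times are BPR functions of degree $m$, the same holds for I-TAP$_\alpha$ with $\alpha=(\beta-1)/m$.
\end{lemma}

\begin{proof}
In both cases $t_e\le c_e\le\beta t_e$, so the tolls are $\beta$-fair by Lemma~\ref{lem:prices}. Let $\x$ be the equilibrium edge flow and $p_e=c_e(x_e)$. Any flow $\f'$ satisfies $\sum_ep_ex_e'\ge\sum_k\nu_kd_k'$, and so
\[
W(\f')\le\sum_k\big(B_k(d_k')-\nu_kd_k'\big)+\sum_ex_e'\big(p_e-t_e(x_e')\big)\le S+\sum_e\Gamma_e(p_e).
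\]
In view of~\eqref{eq:split}, it suffices to show that $\Gamma_e(p_e)\le\sigma_m(\beta)\tau_ex_e$ on each edge. We drop the index $e$.

Consider first the capped costs. If $p=t(x)+xt'(x)$, the concave function $y(p-t(y))$ is maximized at $y=x$, so $\Gamma(p)=\tau x$. Otherwise $x>0$, $p=\beta t(x)$ and $\tau=(\beta-1)t(x)$, and the maximum is attained at some $y\le x$. Hence $\Gamma(p)\le\beta xt(x)$, which suffices for $m=\infty$. For finite $m$, we have $t(y)\ge(y/x)^mt(x)$ for $y\le x$, and thus
\[
\Gamma(p)\le xt(x)\max_{z\ge0}z(\beta-z^m)=g_m\beta^{1+1/m}\,xt(x)=\sigma_m(\beta)\tau x .
\]

For I-TAP with $t(y)=a+by^m$, we have $p=a+\beta bx^m$. Then $\Gamma(p)=g_m\beta^{1+1/m}bx^{m+1}$ and $\tau x=(\beta-1)bx^{m+1}$, as required.
\end{proof}

\subsection{Optimality Among All Edge Tolls}

The lower bound uses a highway with a sequence of exits. Long trips generate almost all of the welfare. A few short, valuable trips start at each exit, and tolls cannot deter them without also deterring the long trips. As a result, fairness must hold separately at every exit.

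\begin{lemma}[Lower Bound for Edge Tolls]\label{lem:tolllower}
Let $m$ be finite and $1<\beta<m+1$. For every $\sigma<\sigma_m(\beta)$, there is an acyclic network with a single destination and BPR travel times of degree $m$ on which all $\beta$-fair edge tolls have welfare at most $W^*/\sigma$.
\end{lemma}

\begin{proof}
Fix $n\ge2$ and small $\delta,\eta>0$. The vertices are $u_1,\dots,u_n$ and the destination $v$. There are exit edges $e_j=(u_j,v)$ for $j\le n$ and highway edges $e_j'=(u_j,u_{j+1})$ for $j<n$, with
\[
t_{e_j}(y)=\delta^j\big(\delta+(\delta^jy)^m\big),\qquad t_{e_j'}(y)=(\delta^j-\delta^{j+1})(1+\eta y^m).
\]
Commodity $j$ travels from $u_j$ to $v$. We set $w_1\equiv\delta$ and $D_1=\sum_j\delta^{-j}$. For $j\ge2$, we set $w_j\equiv1$ and $D_j=\delta$.

The free-flow time from $u_1$ to $u_j$ is $\delta-\delta^j$. Suppose that $\gamma_m\delta^{-j}$ units of commodity $1$ take exit $e_j$, for each $j$. As $\eta\to0$, each exit then generates welfare $\gamma_m(1-\delta-\gamma_m^m)\ge g_m-\delta$. We choose $\eta$ small enough that $W^*\ge n(g_m-2\delta)$.

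Now fix $\beta$-fair tolls and an equilibrium, and let $y_j=\delta^jx_{e_j}$. Commodities $2,\dots,n$ contribute at most $n\delta$ to the welfare. A trip of commodity $1$ through $e_j$ gains at most $\delta^j(1-y_j^m)$, and there are at most $y_j\delta^{-j}$ such trips. Together they contribute at most
\begin{equation}\label{eq:exit}
\max\{0,\ y_j(1-y_j^m)\}\le g_m .
\end{equation}

Suppose that commodity $1$ uses exit $e_j$ and also a later exit. Let $Q=(e_j)$ and $Q'$ be the parts of two such used paths from $u_j$ onward. Both are shortest paths from $u_j$ under the tolled costs. We claim that there is an equilibrium with the same edge flow in which commodity $j$ uses both $Q$ and $Q'$. This is immediate for $j=1$. For $j\ge2$, the fact that commodity $1$ travels through $u_j$ gives $\nu_j\le\nu_1\le\delta<1$. Hence commodity $j$ travels, say on a path $Q''$. For small $\zeta>0$, move $\zeta$ units of commodity $j$ from $Q''$ to each of $Q$ and $Q'$. At the same time, reroute $\zeta$ units of commodity $1$ from each of $Q$ and $Q'$ to $Q''$. Edge flows and demands are unchanged, and only shortest paths are used. This proves the claim.

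The path $Q'$ begins with $e_j'$, so it takes time at least $\delta^j(1-\delta)$. Fairness of the new equilibrium gives $\beta\delta^j(\delta+y_j^m)\ge\delta^j(1-\delta)$, and therefore
\[
y_j\ge\bar y:=(1/\beta-2\delta)^{1/m}.
\]
Since $\beta<m+1$, we have $\bar y\ge\gamma_m$ for small $\delta$, and $y(1-y^m)$ decreases for $y\ge\gamma_m$. By~\eqref{eq:exit}, every exit used by commodity $1$, except possibly the last, contributes at most $\bar y(1-\bar y^m)$. The ratio of $W^*$ to the best welfare of $\beta$-fair tolls is thus at least
\[
\frac{n(g_m-2\delta)}{(n-1)\,\bar y(1-\bar y^m)+g_m+n\delta}.
\]
Letting $\delta\to0$ and then $n\to\infty$, this tends to $g_m/\big(\beta^{-1/m}(1-1/\beta)\big)=\sigma_m(\beta)$.
\end{proof}

Table~\ref{tab:bounds} compares the two guarantees for quartic travel times. The bound with fees is the stronger one only when $\beta$ is below roughly $1.1$. Beyond that point, Lemma~\ref{lem:tollupper} gives the better bound, and one can always run both methods.

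\begin{table}[h]
\centering
\begin{tabular}{lcccc}\toprule
$\beta$ & $1.1$ & $1.05$ & $1.01$ & $1.001$\\\midrule
Edge tolls, exact worst case (Theorem~\ref{thm:tolls}) & $6.03$ & $11.37$ & $54.17$ & $535.66$\\
Tolls and fees, upper bound (Theorem~\ref{thm:upper}) & $6.13$ & $6.69$ & $7.99$ & $9.93$\\\bottomrule
\end{tabular}
\caption{Ratio of optimal to guaranteed welfare for $m=4$, rounded to two decimals. The second row uses $\lambda=1.1$ and $s=0.1$.}
\label{tab:bounds}
\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}

We studied fair routing when prices affect the number of trips. For homogeneous users and convex travel times, the worst-case welfare loss from $\beta$-fairness grows logarithmically in $1/(\beta-1)$, and tolls with trip fees achieve the optimal leading constant. Edge tolls that must be fair at every equilibrium lose a factor of order $1/(\beta-1)$. Among such tolls, those of I-TAP are worst-case optimal for BPR functions of a common degree.

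Several questions remain. First, our bounds on $\rho_m(\beta)$ differ by an additive $O(\ln\Lambda)$, and we do not know whether parallel networks are exactly the worst case. Second, Lemma~\ref{lem:tolllower} uses the requirement that every equilibrium be fair. It is open whether edge tolls achieve a logarithmic ratio when route recommendations can select the equilibrium. Finally, it would be valuable to allow heterogeneous values of time, and to study fairness measures that also account for the users who are priced out.

\begin{thebibliography}{99}

\bibitem{balcan} M.-F. Balcan, A. Blum, and Y. Mansour. Item pricing for revenue maximization. In \emph{Proc.\ ACM EC}, 2008.

\bibitem{basu} S. Basu, G. Yang, T. Lianeas, E. Nikolova, and Y. Chen. Reconciling selfish routing with social good. arXiv:1707.00208, 2017.

\bibitem{beckmann} M. Beckmann, C. B. McGuire, and C. B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

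\bibitem{bonifaci} V. Bonifaci, M. Salek, and G. Sch\"afer. Efficiency of restricted tolls in non-atomic network routing games. In \emph{Proc.\ SAGT}, pages 302--313, 2011.

\bibitem{chau} C. K. Chau and K. M. Sim. The price of anarchy for non-atomic congestion games with symmetric cost maps and elastic demands. \emph{Operations Research Letters}, 31(5), 2003.

\bibitem{cks} G. Christodoulou, E. Koutsoupias, and P. G. Spirakis. On the performance of approximate equilibria in congestion games. \emph{Algorithmica}, 61(1), 2011.

\bibitem{correa} J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Fast, fair, and efficient flows in networks. \emph{Operations Research}, 55(2), 2007.

\bibitem{guruswami} V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry. On profit-maximizing envy-free pricing. In \emph{Proc.\ SODA}, 2005.

\bibitem{jahn} O. Jahn, R. H. M\"ohring, A. S. Schulz, and N. E. Stier-Moses. System-optimal routing of traffic flows with user constraints in networks with congestion. \emph{Operations Research}, 53(4), 2005.

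\bibitem{jalota} D. Jalota, K. Solovey, M. Tsao, S. Zoepf, and M. Pavone. Balancing fairness and efficiency in traffic routing via interpolated traffic assignment. arXiv:2104.00098, 2021.

\bibitem{roughgarden} T. Roughgarden. How unfair is optimal routing? In \emph{Proc.\ SODA}, 2002.

\bibitem{sharon} G. Sharon, S. D. Boyles, S. Alkoby, and P. Stone. Marginal cost pricing with a fixed error factor in traffic networks. In \emph{Proc.\ AAMAS}, 2019.

\bibitem{su} P.-Y. Su, A. Alanqary, B. L. Ferguson, M. Wu, A. M. Bayen, and S. Sastry. Average unfairness in routing games. arXiv:2601.16187, 2026.

\bibitem{yang} H. Yang, W. Xu, and B. Heydecker. Bounding the efficiency of road pricing. \emph{Transportation Research Part E}, 46(1), 2010.

\end{thebibliography}

\end{document}
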